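\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\Err}{\mathrm{Err}_{\mathrm{VI}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Analysis of Batched Mirror Methods\\ with Markovian Noise in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Solodkin, Veprikov and Beznosikov proved that Accelerated Mirror Descent and Mirror-Prox with randomized batches have near-optimal oracle complexity under Markovian noise in the $\ell_p$ norms, $1 \le p \le 2$. Their proof rests on a second-moment bound for averages of a Markov chain in the dual norm. We give a short, self-contained proof that needs no such bound. The error of a prox step is measured by the convex conjugate of the divergence that defines the step, and one telescoping sum controls this quantity. The algorithms and their admissible parameters are unchanged. The resulting bounds have explicit constants, hold in every norm, and contain no additional factor $\log d$.
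\end{abstract}

\section{Introduction}

In reinforcement learning and in decentralized optimization, the samples that drive a stochastic method often come from one trajectory of a Markov chain. Duchi et al.\ \cite{duchi} analyzed Mirror Descent in this model for non-smooth problems. Dorfman and Levy \cite{dorfman} reduced the bias caused by the chain with batches of random size, a form of multilevel Monte Carlo \cite{blanchet}. Beznosikov et al.\ \cite{beznosikov} applied such batches to accelerated methods and to variational inequalities (VI) in Euclidean space. More recent studies of Mirror Descent with dependent data \cite{biyikoglu, fort, paul} allow other kinds of noise and concern the non-accelerated method.

Our subject is the main result of Solodkin, Veprikov and Beznosikov \cite{source}: Theorem 2 of that paper and its Corollary 2. (All references to \cite{source} are to the arXiv version of August 2024.) It shows that the accelerated method of Lan \cite{lan}, run with randomized batches, minimizes a smooth convex function to accuracy $\varepsilon$ with
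\[
\tO\Big( \sqrt{LD^2/\varepsilon} + \tmix D^2\sigma^2/\varepsilon^2 \Big)
\]
oracle calls. Theorem 4 of \cite{source} is the counterpart for Mirror-Prox. Both proofs reduce the effect of a gradient error $\delta$ to $\E\|\delta\|_*^2$. Estimating this moment is the hardest step. It is also the reason why the theorems are confined to $\ell_p$ norms and suppress a factor $\log d$.

This step can be left out. A prox step from $x$ to $x^+$ with Bregman divergence $V$ produces an error term of the form $\ip{s}{x^+-x} - V(x,x^+)$, where $s$ is a multiple of $\delta$, and
\begin{equation}\label{eq:idea}
\ip{s}{x^+-x} - V(x,x^+) \;\le\; \max_{y}\big\{ \ip{s}{y-x} - V(x,y) \big\} \;\le\; \tfrac12\|s\|_*^2 .
\end{equation}
The usual analysis works with the right-hand side. We stop at the middle expression. Its maximizer is a $1$-Lipschitz function of $s$ whatever the norm, so the samples of a batch can be added to $s$ one at a time.

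The tools used for this are known. Telescoping the conjugate of a strongly convex function along partial sums is standard for independent data \cite{kakade, lugosi}, and the inequality we telescope is the ``be the leader'' inequality \cite{kalai}. For independent mini-batches in general norms see \cite{cotter}, and also \cite{lei}, where a Nemirovski-type inequality for a conjugate function is taken as an assumption. Combining stability of the iterates with mixing goes back to \cite{agarwal, duchi}. The closest relative of our Lemma \ref{lem:sum} is the double telescoping of Rio \cite{rio}, which Dedecker and Merlev\`ede \cite[Theorem 2.1]{dedecker} applied to powers of a smooth norm. What we add is to apply it to the middle term of \eqref{eq:idea}, and to the whole multilevel estimator at once.

\subsection{Our contribution}

\begin{itemize}
\item We prove Theorem 2 and Corollary 2 of \cite{source} from first principles (Theorem \ref{th:md} and Corollary \ref{cor:md}). The proof uses no auxiliary divergence, no moment inequality in normed spaces, and no lag parameter.
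\item The same two lemmas give Theorem 4 and Corollary 4 of \cite{source} (Theorem \ref{th:mp} and Corollary \ref{cor:mp}).
\item The bounds hold in an arbitrary norm, and the geometry enters them only through $L$, $D$ and $\sigma$. The divergence has to be bounded only from the starting point, so the entropy on the simplex is covered.
\end{itemize}
The unbatched methods and the lower bounds of \cite{source} are separate results, which we do not revisit.

\medskip
\noindent\textbf{Notations.}
Throughout, $\|\cdot\|$ is any norm on $\R^d$ and $\|s\|_* := \max_{\|y\|\le1}\ip{s}{y}$ is its dual. For a signed measure $\mu$, the total mass of $|\mu|$ is $\|\mu\|_{\mathrm{TV}}$. The notation $J\sim\mathrm{Geom}(1/2)$ means $\mathbb{P}\{J=j\}=2^{-j}$ for $j\ge1$. Oracles are measurable, and $\tO$ hides logarithmic factors that do not involve $d$.

\section{Main results}

\subsection{Markovian Accelerated Mirror Descent}

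Let $\cX\subset\R^d$ be compact and convex. The first problem is
\begin{equation}\label{eq:problem}
f^* := \min_{x\in\cX}\big\{ f(x) := \E_{Z\sim\pi}[F(x,Z)] \big\}.
\end{equation}
Fix a lower semicontinuous $\omega:\cX\to\R$ that is $1$-strongly convex in $\|\cdot\|$. At a point $x$ with a subgradient $\omega'(x)$, put
\[
V(x,y) := \omega(y)-\omega(x)-\ip{\omega'(x)}{y-x},
\qquad
P_x(\zeta) := \argmin_{y\in\cX}\{V(x,y)+\ip{\zeta}{y}\}.
\]
As usual, the subgradient used at $x^+=P_x(\zeta)$ is one that certifies optimality:
\begin{equation}\label{eq:opt}
\ip{\omega'(x^+)-\omega'(x)+\zeta}{u-x^+}\ge0 \quad\text{for all } u\in\cX .
\end{equation}
The gradient has this property if $\omega$ is differentiable at $x^+$, and the subgradient $\omega'(x)-\zeta$ always has it.

Given the starting point $x^0$, let $D>0$ satisfy $V(x^0,y)\le D^2$ for all $y\in\cX$. The value $D^2=\max_{x,y}V(x,y)$ used in \cite{source} is one admissible choice. Since $V(x^0,y)\ge\frac12\|y-x^0\|^2$, the diameter of $\cX$ is at most $2\sqrt2D$.

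\begin{assumption}\label{as:smooth}
$f$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y\in\cX$.
\end{assumption}

\begin{assumption}\label{as:convex}
$f$ is convex on $\cX$.
\end{assumption}

\begin{assumption}\label{as:chain}
The samples $Z_0,Z_1,\dots$ form a uniformly geometrically ergodic Markov chain on a space $\mathsf Z$, with kernel $Q$, invariant law $\pi$ and any initial law. That is, for some $C\ge1$ and $\tmix\ge1$,
\[
\sup_{z\in\mathsf Z}\|Q^k(z,\cdot)-\pi\|_{\mathrm{TV}}\le C\,2^{-k/\tmix}\quad\text{for all } k\ge1 .
\]
\end{assumption}

\begin{assumption}\label{as:noise}
$\E_\pi[\nabla F(x,Z)]=\nabla f(x)$ and $\|\nabla F(x,z)-\nabla f(x)\|_*\le\sigma$ for all $x\in\cX$ and $z\in\mathsf Z$.
\end{assumption}

The chain enters our estimates only through
\begin{equation}\label{eq:tau}
\rho_k := \min\{1, C\,2^{-k/\tmix}\},
\qquad
\tau := \sum_{k\ge0}\rho_k \le 1+\tmix\Big(\log_2C+\frac1{\ln2}\Big)\le \tmix\log_2(8C),
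\end{equation}
where the sum is compared with an integral. For the standard definition of the mixing time one can take $C=4$, so that $\tau\le5\tmix$. In \cite{source}, uniform geometric ergodicity is displayed state by state with an unspecified constant. The proof of Lemma 1 there uses it in the form $|Q^k(z,\{z'\})-\pi(\{z'\})|\le2^{-k/\tmix}\pi(\{z'\})$, which sums to Assumption \ref{as:chain} with $C=1$. We treat $C$ as a constant.

Fix an integer batch size $B\ge1$ and a limit $M\ge1$. For vectors $G_1,G_2,\dots$ and a level $J\ge1$, the multilevel estimator is
\begin{equation}\label{eq:ml}
\ML_J\big((G_i)_{i\ge1}\big) := \bar G_0+
\begin{cases}
2^J(\bar G_J-\bar G_{J-1}), & 2^J\le M,\\
0, & 2^J>M,
\end{cases}
\qquad
\bar G_j := \frac1{2^jB}\sum_{i=1}^{2^jB}G_i .
\end{equation}
It reads $K$ vectors, where $K=2^JB$ if $2^J\le M$ and $K=B$ otherwise. In both algorithms below, the levels $J_t$ are independent of each other and of the chain.

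\begin{algorithm}[ht]
\caption{\texttt{MAMD} with batching \cite[Algorithm 2]{source}}
\label{alg:md}
\begin{algorithmic}[1]
\State {\bf Input:} deterministic $\gamma_t>0$ and $\beta_t$; $T$, $B$, $M$; $x^0=x_f^0\in\cX$; $N_0=0$
\For{$t=0,\dots,T-1$}
\State $x_g^t=\beta_t^{-1}x^t+(1-\beta_t^{-1})x_f^t$
\State Draw $J_t\sim\mathrm{Geom}(1/2)$ and set $g^t=\ML_{J_t}\big((\nabla F(x_g^t,Z_{N_t+i}))_{i\ge1}\big)$
\State $x^{t+1}=P_{x^t}(\gamma_tg^t)$
\State $x_f^{t+1}=\beta_t^{-1}x^{t+1}+(1-\beta_t^{-1})x_f^t$
\State $N_{t+1}=N_t+2^{J_t}B$
\EndFor
\end{algorithmic}
\end{algorithm}

Two lemmas describe the noise. Call $R:\cX\to\R$ a \emph{regularizer with center $c$} if it is lower semicontinuous, $1$-strongly convex, and $\min_\cX R=R(c)=0$. For example, $V(x,\cdot)$ is a regularizer with center $x$. Define
\begin{equation}\label{eq:phi}
\Phi_R(s) := \max_{y\in\cX}\{\ip{s}{y-c}-R(y)\}.
\end{equation}

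\begin{lemma}\label{lem:sum}
Let Assumption \ref{as:chain} hold, let $R$ be a regularizer, and let $\xi:\mathsf Z\to\R^d$ satisfy $\E_\pi[\xi]=0$ and $\sup_z\|\xi(z)\|_*\le\sigma$. Then for all real numbers $a_1,\dots,a_n$,
\[
\E\,\Phi_R\Big(\sum_{i=1}^na_i\xi(Z_i)\Big)\le\tau\sigma^2\sum_{i=1}^na_i^2 .
\]
\end{lemma}

The estimator \eqref{eq:ml} is linear and reproduces constants, so its error is the same estimator applied to the noise. Given $J$, it is a weighted sum with weights in $\{0,\pm1/B\}$, and Lemma \ref{lem:sum} applies to it directly.

\begin{lemma}\label{lem:ml}
In the setting of Lemma \ref{lem:sum}, let $J\sim\mathrm{Geom}(1/2)$ be independent of the chain, and put $\delta:=\ML_J((\xi(Z_i))_{i\ge1})$. Then $\E K\le B\log_2(2M)$. Moreover, for all $\lambda\in\R$, $T>0$ and $y,y'\in\cX$,
\begin{align}
\E\,\Phi_R(\lambda\delta)&\le\lambda^2\tau\sigma^2B^{-1}\log_2(2M),\label{eq:fluct}\\
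\E\ip{\lambda\delta}{y-y'}&\le2D^2T^{-1}+2\lambda^2\tau\sigma^2B^{-1}TM^{-1}.\label{eq:bias}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. Inserting them into the one-step inequality of the method gives the main theorem.

\begin{theorem}[Convergence of \texttt{MAMD} with batching]\label{th:md}
Under Assumptions \ref{as:smooth}--\ref{as:noise}, in any norm, run Algorithm \ref{alg:md} on \eqref{eq:problem} with $\beta_0=1$ and
\[
0\le(\beta_{t+1}-1)\gamma_{t+1}\le\beta_t\gamma_t,\qquad\beta_t\ge2\gamma_tL\qquad\text{for all } t\ge0 .
\]
Then for every $T\ge0$,
\[
(\beta_T-1)\gamma_T\,\E[f(x_f^T)-f^*]
\le3D^2+2\tau B^{-1}\big(TM^{-1}+\log_2(2M)\big)\sigma^2\sum_{t=0}^{T-1}\gamma_t^2 .
\]
\end{theorem}

\begin{corollary}[Parameter choice for Theorem \ref{th:md}]\label{cor:md}
For $T\ge1$, take
\[
\beta_t=\frac t2+1,\qquad
\gamma_t=\beta_t\min\Big\{\frac1{2L},\ \frac{D}{T^{3/2}\sigma\tmix^{1/2}}\Big\},\qquad M=T,\qquad B=1 .
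\]
Then the accuracy $\E[f(x_f^T)-f^*]\le\varepsilon$ is reached with
\[
\tO\bigg(\max\bigg\{\sqrt{\frac{LD^2}{\varepsilon}},\ \frac{\tmix D^2\sigma^2}{\varepsilon^2}\bigg\}\bigg)
\]
iterations and expected oracle calls.
\end{corollary}

Appendix \ref{app:md} contains the two proofs.

\medskip
\noindent\textbf{Discussion.}
By \eqref{eq:tau}, Theorem \ref{th:md} contains Theorem 2 of \cite{source} for every admissible choice of $\beta_t$, $\gamma_t$, $B$ and $M$.

Inequality \eqref{eq:fluct} becomes false, with any absolute constant, if $\Phi_R$ is replaced by $\frac12\|\cdot\|_*^2$. To see this, take the $\ell_1$ norm, $M=1$, $d=2^B$ and $\xi(z)=\sigma z$, with the $Z_i$ independent and uniform on $\{\pm1\}^d$. With probability $1-(1-2^{-B})^d\ge1-1/e$, some coordinate equals $1$ in all $B$ samples. Hence $\E\|\delta\|_\infty^2\ge(1-1/e)\sigma^2$ for every $B$. In this example batching barely reduces the variance, yet \eqref{eq:fluct} gains the full factor $1/B$.

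\medskip
\noindent\textbf{Comparison.}
To bound the variance of a batch, \cite{source} runs an auxiliary Mirror Descent with a second divergence and squares its regret bound. The cross terms are split into three ranges by a lag, and then the lag and the auxiliary stepsize are tuned. A divergence of size $\log d$ on the $\ell_p$ ball is imported, and the variance of \eqref{eq:ml} is assembled level by level.

The first part of that argument can be shortened by quoting \cite[Theorem 2.1]{dedecker}, or by combining a martingale decomposition with the inequalities of \cite{pinelis}. These routes move the work into the quoted results. They also need the smoothness of the $\ell_q$ norms and, near $p=1$, a change of norm that costs $\log d$. The proof here needs only the Lipschitz property of the prox mapping, which is derived in Appendix \ref{app:aux}. Its deterministic part is a condensed form of the argument of \cite{lan}.

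\subsection{Markovian Mirror-Prox}

Now let $F:\cX\to\R^d$ be an operator, observed through an oracle $F(x,z)$. The VI problem asks for $x^*\in\cX$ with $\ip{F(x^*)}{u-x^*}\ge0$ for all $u\in\cX$. Accuracy is measured by
\[
\Err(x):=\max_{u\in\cX}\ip{F(u)}{x-u}.
\]

\begin{assumption}\label{as:lip}
$\|F(x)-F(y)\|_*\le L\|x-y\|$ for all $x,y\in\cX$.
\end{assumption}

\begin{assumption}\label{as:mon}
$\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\cX$.
\end{assumption}

\begin{assumption}\label{as:noisevi}
$\E_\pi[F(x,Z)]=F(x)$ and $\|F(x,z)-F(x)\|_*\le\sigma$ for all $x\in\cX$ and $z\in\mathsf Z$.
\end{assumption}

\begin{algorithm}[ht]
\caption{\texttt{MMP} with batching \cite[Algorithm 4]{source}}
\label{alg:mp}
\begin{algorithmic}[1]
\State {\bf Input:} $\gamma>0$; $T$, $B$, $M$; $x^0\in\cX$; $N_0=0$
\For{$t=0,\dots,T-1$}
\State $g^{t+1/2}=B^{-1}\sum_{i=1}^BF(x^t,Z_{N_t+i})$
\State $x^{t+1/2}=P_{x^t}(\gamma g^{t+1/2})$, \quad $N_{t+1/2}=N_t+B$
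\State Draw $J_t\sim\mathrm{Geom}(1/2)$ and set $g^t=\ML_{J_t}\big((F(x^{t+1/2},Z_{N_{t+1/2}+i}))_{i\ge1}\big)$
\State $x^{t+1}=P_{x^t}(\gamma g^t)$, \quad $N_{t+1}=N_{t+1/2}+2^{J_t}B$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of \texttt{MMP} with batching]\label{th:mp}
Under Assumptions \ref{as:chain} and \ref{as:lip}--\ref{as:noisevi}, in any norm, run Algorithm \ref{alg:mp} with $\gamma\le1/(2L)$. Then for every $T\ge1$, the point $\widehat x^T:=T^{-1}\sum_{t=0}^{T-1}x^{t+1/2}$ satisfies
\[
\E[\Err(\widehat x^T)]\le\frac{4D^2}{\gamma T}+\gamma\tau B^{-1}\big(2TM^{-1}+9\log_2(2M)\big)\sigma^2 .
\]
\end{theorem}

\begin{corollary}[Parameter choice for Theorem \ref{th:mp}]\label{cor:mp}
Take $\gamma=\min\{1/(2L),\,D/(\sigma\sqrt{\tmix T})\}$, $M=T$ and $B=1$. Then the accuracy $\E[\Err(\widehat x^T)]\le\varepsilon$ is reached with
\[
\tO\Big(\max\Big\{\frac{LD^2}{\varepsilon},\ \frac{\tmix D^2\sigma^2}{\varepsilon^2}\Big\}\Big)
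\]
iterations and expected oracle calls.
\end{corollary}

The proofs are in Appendix \ref{app:mp}.

\medskip
\noindent\textbf{Discussion.}
The proof of Theorem 4 in \cite{source} starts from an inequality of \cite{juditsky} that is already written in terms of squared dual norms. To avoid them, we compare both half-steps with the noiseless point $P_{x^t}(\gamma F(x^t))$. The maximum over $u$ is handled by the auxiliary sequence of \cite{juditsky, nemirovski}.

\appendix
\part*{Supplementary Material}

\section{Auxiliary Facts}\label{app:aux}

\subsection{Strong convexity}

A lower semicontinuous, $1$-strongly convex function $h$ on $\cX$ has a unique minimizer $y_h$, and
\begin{equation}\label{eq:growth}
h(y)\ge h(y_h)+\tfrac12\|y-y_h\|^2\quad\text{for all } y\in\cX .
\end{equation}
Let $y(s)$ be the maximizer in \eqref{eq:phi}. Apply \eqref{eq:growth} to $R-\ip{s}{\cdot}$ at $y(s')$ and to $R-\ip{s'}{\cdot}$ at $y(s)$. The sum of the two inequalities is $\|y(s)-y(s')\|^2\le\ip{s-s'}{y(s)-y(s')}$, so
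\begin{equation}\label{eq:lipschitz}
\|y(s)-y(s')\|\le\|s-s'\|_* .
\end{equation}

\subsection{Three-point inequality}

Let $x^+=P_x(\zeta)$ and $u\in\cX$. By \eqref{eq:opt} and the definition of $V$,
\begin{equation}\label{eq:three}
\ip{\zeta}{x^+-u}\le\ip{\omega'(x^+)-\omega'(x)}{u-x^+}=V(x,u)-V(x^+,u)-V(x,x^+).
\end{equation}

\subsection{Conditioning on the past}\label{app:cond}

Let $\E_t$ denote expectation given $J_0,\dots,J_{t-1}$ and $Z_0,\dots,Z_{N_t}$. The index $N_t$ is a function of these levels, which are independent of the chain. Hence, under this conditioning, $(Z_{N_t+i})_{i\ge0}$ is a chain with kernel $Q$, the level $J_t$ is independent of it, and the points computed from earlier batches are fixed. Lemmas \ref{lem:sum} and \ref{lem:ml} allow any initial law. They therefore apply under $\E_t$ whenever $\xi$, $R$, $y$ and $y'$ are determined by the past. The same holds for $\E_{t+1/2}$, defined with $N_{t+1/2}$ in place of $N_t$.

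\section{Proof of Lemmas \ref{lem:sum} and \ref{lem:ml}}\label{app:lemmas}

Write $\xi_i:=\xi(Z_i)$. For $i<j$ we have $\E[\xi_j\mid Z_0,\dots,Z_i]=\int\xi\,d(Q^{j-i}(Z_i,\cdot)-\pi)$. Together with $\|\xi_j\|_*\le\sigma$, this gives
\begin{equation}\label{eq:mixing}
\big\|\E[\xi_j\mid Z_0,\dots,Z_i]\big\|_*\le\sigma\rho_{j-i}\quad\text{for } 0\le i\le j .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $S_j:=\sum_{i=1}^ja_i\xi_i$ and $y_j:=y(S_j)$, so that $y_0=c$ and $\Phi_R(S_0)=0$. The point $y_j$ attains the maximum in $\Phi_R(S_j)$ and is feasible for $\Phi_R(S_{j-1})$. Thus
\[
\Phi_R(S_j)-\Phi_R(S_{j-1})\le a_j\ip{\xi_j}{y_j-c}=\sum_{i=1}^ja_j\ip{\xi_j}{y_i-y_{i-1}} .
\]
The increment $y_i-y_{i-1}$ is a function of $Z_1,\dots,Z_i$, and its norm is at most $\sigma|a_i|$ by \eqref{eq:lipschitz}. By \eqref{eq:mixing}, the $i$-th term on the right has expectation at most $\sigma^2\rho_{j-i}|a_ia_j|$. Sum over $j$, put $k=j-i$, and use the Cauchy--Schwarz inequality:
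\[
\E\,\Phi_R(S_n)\le\sigma^2\sum_{k=0}^{n-1}\rho_k\sum_{i=1}^{n-k}|a_ia_{i+k}|\le\tau\sigma^2\sum_{i=1}^na_i^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ml}]
Let $m:=\lfloor\log_2M\rfloor$. Then $\E K=B(m+2^{-m})\le B\log_2(2M)$.

If $2^J>M$, then $B\delta=\sum_{i\le K}\xi_i$. Otherwise $K=2^JB\ge2B$ and
\[
B\delta=\sum_{i\le B}\xi_i+\sum_{i\le K}\xi_i-2\sum_{i\le K/2}\xi_i
=\sum_{K/2<i\le K}\xi_i-\sum_{B<i\le K/2}\xi_i .
\]
In both cases, given $J$, the vector $\lambda\delta$ is a sum of at most $K$ distinct terms $\xi_i$ with weights $\pm\lambda/B$. Lemma \ref{lem:sum} yields $\E\,\Phi_R(\lambda\delta)\le\lambda^2\tau\sigma^2B^{-2}\,\E K$, which proves \eqref{eq:fluct}.

The bias is computed in the standard way (compare \cite{dorfman} and \cite[Lemma 5.1]{peng}). With the averages $\bar\xi_j$ of \eqref{eq:ml},
\[
\E\delta=\E\bar\xi_0+\sum_{j=1}^m\E[\bar\xi_j-\bar\xi_{j-1}]=\E\bar\xi_m .
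\]
Put $n:=2^mB\ge MB/2$. By \eqref{eq:mixing} with $i=0$,
\[
\|\E\delta\|_*\le\frac\sigma n\sum_{j=1}^n\rho_j\le\sigma\min\Big\{1,\frac\tau n\Big\}\le\sigma\sqrt{\frac{2\tau}{MB}} .
\]
Now \eqref{eq:bias} follows from $\E\ip{\lambda\delta}{y-y'}\le2\sqrt2D|\lambda|\,\|\E\delta\|_*\le2D^2/T+T\lambda^2\|\E\delta\|_*^2$.
\end{proof}

\section{Proofs of results for \texttt{MAMD} with batching (Algorithm \ref{alg:md})}\label{app:md}

\begin{proof}[Proof of Theorem \ref{th:md}]
For $T=0$ the left-hand side vanishes, so let $T\ge1$. The conditions on the parameters give $\beta_t\ge1$, so all iterates lie in $\cX$. Let $x^*$ minimize $f$ on $\cX$, and put
\[
\Delta_t:=f(x_f^t)-f^*\ge0,\qquad
\delta^t:=\nabla f(x_g^t)-g^t,\qquad
\ell(y):=f(x_g^t)+\ip{\nabla f(x_g^t)}{y-x_g^t}.
\]
We have $x_f^{t+1}-x_g^t=(x^{t+1}-x^t)/\beta_t$. Use first smoothness, and then the facts that $\ell$ is affine and $\ell\le f$:
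\begin{align*}
\beta_tf(x_f^{t+1})
&\le\beta_t\ell(x_f^{t+1})+\frac{L}{2\beta_t}\|x^{t+1}-x^t\|^2
=(\beta_t-1)\ell(x_f^t)+\ell(x^{t+1})+\frac{L}{2\beta_t}\|x^{t+1}-x^t\|^2\\
&\le(\beta_t-1)f(x_f^t)+f^*+\ip{g^t+\delta^t}{x^{t+1}-x^*}+\frac L{\beta_t}V(x^t,x^{t+1}).
\end{align*}
Subtract $\beta_tf^*$, multiply by $\gamma_t$, and apply \eqref{eq:three} with $\zeta=\gamma_tg^t$. Since $L\gamma_t/\beta_t\le1/2$,
\[
\beta_t\gamma_t\Delta_{t+1}+V(x^{t+1},x^*)
\le(\beta_t-1)\gamma_t\Delta_t+V(x^t,x^*)+\gamma_t\ip{\delta^t}{x^{t+1}-x^*}-\tfrac12V(x^t,x^{t+1}).
\]
Let $W_t:=(\beta_t-1)\gamma_t\Delta_t+V(x^t,x^*)$. The left-hand side above is at least $W_{t+1}$. Splitting $x^{t+1}-x^*$ at $x^t$ and using \eqref{eq:phi}, we get
\[
W_{t+1}-W_t\le\ip{\gamma_t\delta^t}{x^t-x^*}+\tfrac12\Phi_{V(x^t,\cdot)}(2\gamma_t\delta^t).
\]
Apply Lemma \ref{lem:ml} under $\E_t$ with $\xi(z)=\nabla f(x_g^t)-\nabla F(x_g^t,z)$. Inequalities \eqref{eq:bias} and \eqref{eq:fluct} give
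\[
\E[W_{t+1}-W_t]\le2D^2T^{-1}+2\tau B^{-1}\big(TM^{-1}+\log_2(2M)\big)\sigma^2\gamma_t^2 .
\]
Sum over $t=0,\dots,T-1$, and use $W_0=V(x^0,x^*)\le D^2$ and $W_T\ge(\beta_T-1)\gamma_T\Delta_T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:md}]
Write $\gamma_t=\beta_t\gamma_*$. The conditions of Theorem \ref{th:md} hold because $\gamma_*\le1/(2L)$ and $(t+1)(t+3)\le(t+2)^2$. Also $(\beta_T-1)\gamma_T\ge\gamma_*T^2/4$ and $\sum_{t<T}\gamma_t^2\le\gamma_*^2T^3$. Therefore, by \eqref{eq:tau},
\begin{align*}
\E[f(x_f^T)-f^*]
&\le\frac{12D^2}{\gamma_*T^2}+8\tau\sigma^2\gamma_*T\log_2(4T)\\
&\le\frac{24LD^2}{T^2}+\big(12+8\log_2(8C)\log_2(4T)\big)D\sigma\sqrt{\frac{\tmix}T}.
\end{align*}
This gives the number of iterations. By Lemma \ref{lem:ml}, they use at most $T\log_2(2T)$ oracle calls in expectation.
\end{proof}

\section{Proofs of results for \texttt{MMP} with batching (Algorithm \ref{alg:mp})}\label{app:mp}

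\begin{proof}[Proof of Theorem \ref{th:mp}]
Fix $t$ and abbreviate $x=x^t$, $w=x^{t+1/2}$, $x^+=x^{t+1}$. The two errors are $\eta^t:=F(x)-g^{t+1/2}$ and $\delta^t:=F(w)-g^t$. Put
\[
c:=P_x(\gamma F(x)),\qquad R(y):=V(x,y)-V(x,c)+\gamma\ip{F(x)}{y-c}.
\]
Then $R$ is a regularizer with center $c$, and it is determined before either batch of iteration $t$ is drawn. Apply \eqref{eq:three} with $\zeta=\gamma(F(w)-\delta^t)$, add $\gamma\ip{F(w)}{w-x^+}$ to both sides, and use the definition of $R$. For every $u\in\cX$,
\begin{equation}\label{eq:mp1}
\begin{split}
\gamma\ip{F(w)}{w-u}\le{}&V(x,u)-V(x^+,u)+\gamma\ip{\delta^t}{x^+-u}+R(w)-R(x^+)\\
&+\gamma\ip{F(w)-F(x)}{w-x^+}-V(x,w).
\end{split}
\end{equation}
By $\gamma L\le1/2$ and \eqref{eq:growth}, the second line is at most
\[
\tfrac12\|w-x\|\,\|w-x^+\|-\tfrac12\|w-x\|^2
\le\tfrac18\|w-x^+\|^2
\le\tfrac14\|w-c\|^2+\tfrac14\|x^+-c\|^2
\le\tfrac12R(w)+\tfrac12R(x^+).
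\]
The point $w$ minimizes $R(y)-\gamma\ip{\eta^t}{y-c}$, which vanishes at $y=c$. Hence $R(w)\le\gamma\ip{\eta^t}{w-c}$, and so
\[
R(w)\le2\gamma\ip{\eta^t}{w-c}-R(w)\le\Phi_R(2\gamma\eta^t).
\]
By \eqref{eq:phi} we also have $\gamma\ip{\delta^t}{x^+-c}-\frac12R(x^+)\le\frac12\Phi_R(2\gamma\delta^t)$. Substituting these three bounds into \eqref{eq:mp1} gives
\begin{equation}\label{eq:mp2}
\gamma\ip{F(w)}{w-u}\le V(x,u)-V(x^+,u)+\tfrac32\Phi_R(2\gamma\eta^t)+\tfrac12\Phi_R(2\gamma\delta^t)+\gamma\ip{\delta^t}{c-u}.
\end{equation}

To separate $u$ from the noise, let $v^0:=x^0$ and $v^{t+1}:=P_{v^t}(\gamma\delta^t)$. By \eqref{eq:three} and \eqref{eq:phi},
\[
\gamma\ip{\delta^t}{v^t-u}\le V(v^t,u)-V(v^{t+1},u)+\Phi_{V(v^t,\cdot)}(-\gamma\delta^t).
\]
Insert this into \eqref{eq:mp2}, and bound the left-hand side from below by $\gamma\ip{F(u)}{w-u}$ using Assumption \ref{as:mon}. Summing over $t$ and maximizing over $u$, we obtain
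\[
\gamma T\,\Err(\widehat x^T)\le2D^2+\sum_{t=0}^{T-1}e_t,
\]
where, with the $R$ and $c$ of iteration $t$,
\[
e_t:=\tfrac32\Phi_R(2\gamma\eta^t)+\tfrac12\Phi_R(2\gamma\delta^t)+\Phi_{V(v^t,\cdot)}(-\gamma\delta^t)+\ip{\gamma\delta^t}{c-v^t}.
\]
For the first term, use Lemma \ref{lem:sum} under $\E_t$ with $\xi(z)=F(x)-F(x,z)$ and $a_1=\dots=a_B=2\gamma/B$. For the other three, use Lemma \ref{lem:ml} under $\E_{t+1/2}$ with $\xi(z)=F(w)-F(w,z)$. The result is
\[
\E[e_t]\le2D^2T^{-1}+\gamma^2\tau\sigma^2B^{-1}\big(6+3\log_2(2M)+2TM^{-1}\big).
\]
Since $\log_2(2M)\ge1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mp}]
With the stated parameters, Theorem \ref{th:mp} and \eqref{eq:tau} give
\[
\E[\Err(\widehat x^T)]\le\frac{8LD^2}{T}+\big(4+11\log_2(8C)\log_2(2T)\big)D\sigma\sqrt{\frac{\tmix}T}.
\]
By Lemma \ref{lem:ml}, each iteration uses at most $1+\log_2(2T)$ oracle calls in expectation.
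\end{proof}

\end{document}
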